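\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Individually Fair $k$-Clustering with Outliers in Low Dimension, with No Loss in Fairness or Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Individual Fairness with Outliers}
\institute{}
\maketitle

\begin{abstract}
Individually fair clustering with outliers asks for a cheapest set of $k$ centers such that all but $m$ of the $n$ points have a center among their $n/k$ nearest neighbours. Existing algorithms enlarge these neighbourhoods by a constant factor, lose a constant factor in the cost, and may discard far more than $m$ points. We show that in Euclidean space of any fixed dimension, and in minor-free graphs, $\varepsilon k$ additional centers remove all three losses. Our deterministic polynomial-time algorithm meets the fair radius of every inlier exactly, discards at most $m$ points, and pays at most the optimum for $k$ centers. It can instead open $k$ centers and discard $\varepsilon n$ additional points.

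The result follows from a general theorem: if $k$ centers can meet $\omega$ budgets on arbitrary monotone per-point costs, then we can meet all of them exactly with $(1+\varepsilon)k+O_\varepsilon(\omega)$ centers. We also prove that a slack of $n^{1-\beta}$ in centers and outliers is not enough in the plane, and that the result fails in high dimension and in doubling metrics, unless P${}={}$NP.
\end{abstract}

\section{Introduction}
When a clustering decides where services are placed, a low total cost is of little use to a person who ends up far from every center. Jung, Kannan and Lutz \cite{jkl} proposed a guarantee for each individual. Since $k$ centers are shared by $n$ points, every point $v$ should have a center among its $n/k$ nearest neighbours. The radius $r(v)$ of this neighbourhood is the \emph{fair radius} of $v$.

Data also contain errors, and a few erroneous points can dictate the solution. Charikar et al.\ \cite{charikar} therefore allowed $m$ points to be discarded. Without fairness constraints, this problem has constant-factor approximations \cite{kls}. In doubling metrics it has $(1+\varepsilon)$-approximations that use $(1+\varepsilon)k$ centers \cite{fkrs} or $(1+\varepsilon)m$ outliers \cite{cfs}. Friggstad et al.\ \cite{fkrs} also treat minor-free graphs. They observe that an exact local optimum there costs at most the optimum, although their polynomial-time algorithm loses a factor $1+\varepsilon$.

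We study the combined problem, which was introduced by Maity, Das and Dasgupta \cite{mdd}: discard at most $m$ points and choose $k$ centers, so that every inlier has a center within its fair radius and the $k$-means or $k$-median cost of the inliers is minimum. They round a linear program (LP) and report a constant cost factor with radii $16r(v)$. They leave open a bound on the number of discarded points. Their later local search \cite{mdd2} also enlarges the radii, and discards up to $m+(mk/\varepsilon)\log(n\Delta)$ points, where $\Delta$ is the aspect ratio.

Enlarging the radii can remove most of the meaning of the guarantee. Consider the points $2,4,\dots,2^n$ on a line, with $k<n$. A single center at $2$ is within $2r(v)$ of every point $v$. Yet it is among the $\lceil n/k\rceil$ nearest neighbours of only $\lceil n/k\rceil$ points.

Even without outliers, the known approximation algorithms enlarge the radii. The factor is $7$ in \cite{mv}, $8$ in \cite{nc} and $3$ in \cite{vy}, each with a constant loss in cost. For $k$-median in doubling metrics, Wu, Feng and Wang obtain cost factor $1+\varepsilon$ with radius factor $2+\varepsilon$ (see \cite[Section 1.2]{dkm}). Han et al.\ \cite{han} approximate the best radius factor in the presence of outliers, but do not consider the cost. For fair facility location in general metrics, a constant cost factor with radius factor below $3$ is NP-hard \cite{dkm}. We know of no earlier polynomial-time algorithm that meets the radii exactly, has a cost guarantee and opens close to $k$ centers, even for $m=0$ in $\R^3$.

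Our contributions are the following.
\begin{enumerate}
\item In any fixed dimension and in minor-free graphs, we obtain exact fairness, at most $m$ outliers and cost at most $\OPT$ with $(1+\varepsilon)k$ centers (Theorem~\ref{thm:main}). The same holds with $k$ centers and $m+\varepsilon n$ outliers. When $m$ is a fixed fraction of $n$, as in the low-dimensional experiments of \cite{mdd}, the only loss is thus a factor $1+\varepsilon$ in the number of outliers.
\item We prove the same kind of statement for any monotone costs and any number $\omega$ of budgets, with $O_\varepsilon(\omega)$ further centers (Theorem~\ref{thm:budget}). The running time is polynomial in $\omega$, and the linear dependence on $\omega$ is necessary.
\item We show that the slack cannot be reduced to $n^{1-\beta}$, even in the plane (Theorem~\ref{thm:plane}).
\item In high dimension and in doubling metrics, we show that $Ck$ efficiently chosen centers cannot in general leave less than an $e^{-C}$ fraction of the points unserved, and that this constant is tight (Theorem~\ref{thm:doubling}). Methods that apply to all doubling metrics therefore cannot give our result.
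\end{enumerate}

Separator analyses of local search are well established \cite{mr,bv,ckm,backurs}. We start from the Voronoi separator of Bhattiprolu and Har-Peled \cite{bh}, whose guard points lie anywhere in space. Moving a guard to a nearby data point changes distances, which a hard radius does not tolerate. We instead use Yao's cone argument \cite{yao} to replace each guard by a constant number of data points, with no loss for any data point. To meet the budgets exactly, we compute a distribution over whole clusterings and merge its members in pairs. Pairwise merging was used for budgeted matchings by Grandoni et al.\ \cite{grsz}. We schedule the merges by binary digits, as in the rounding of Lov\'asz, Spencer and Vesztergombi \cite{lsv}.

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:lp} the LP. Section~\ref{sec:alg} describes the algorithm, which is analysed in Section~\ref{sec:guar}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists open questions.

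\section{Preliminaries}\label{sec:prelim}
Let $X$ be a dataset of $n$ points with metric $d$. Write $d(v,S)=\min_{u\in S}d(v,u)$ and $d(v,\emptyset)=\infty$. As in \cite{mdd}, centers are chosen from $X$. Data points may coincide; sets of centers and of guards are always sets of distinct locations.

\begin{definition}[Fair radius]
The fair radius $r(v)$ is the least $r$ such that the closed ball of radius $r$ around $v$ contains at least $n/k$ points of $X$, counting $v$.
\end{definition}

\begin{definition}[$(\alpha,k,m)$-fair clustering \cite{mdd}]
A pair $(S,Z)$ with $Z\subseteq X$ and $S\subseteq X\setminus Z$ is \emph{$\alpha$-fair} if $d(v,S)\le\alpha r(v)$ for all $v\in X\setminus Z$. Its cost is $\sum_{v\in X\setminus Z}d(v,S)^p$. It is \emph{$(\alpha,k,m)$-fair} if also $|S|\le k$ and $|Z|\le m$. The least cost of such a pair is $\OPT$.
\end{definition}

Exact fairness is the case $\alpha=1$. Instances are always feasible for $\alpha\ge2$ \cite{jkl}. The radii are those of the input value $k$, even when we open more centers. In fact our algorithm works for arbitrary given radii.

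\begin{definition}[Low-dimensional instance]
An instance is \emph{low-dimensional} if $X\subset\mathbb{Q}^D$ with the Euclidean metric for a fixed $D\ge2$, or if $X$ consists of vertices of a given connected graph that has positive rational edge lengths and excludes a fixed minor. In the second case we put $D=2$.
\end{definition}

Constants in $O(\cdot)$ depend only on $D$ or on the minor. We assume that the numbers $d(v,u)^p$ are rational and part of the input, as they are for $k$-means. For Euclidean $k$-median, rounding them up adds an error of $2^{-b}$ to the cost, in time polynomial in $b$.

We solve the following more general problem.

\begin{definition}[Budgeted clustering]
Each $v\in X$ has a list of \emph{options} $(\rho,c)$, with a reach $\rho\in\{d(v,u):u\in X\}\cup\{\infty\}$ and a cost vector $c\in\mathbb{Z}_{\ge0}^{\omega}$, where $\omega\ge1$. The list contains the \emph{free option} $(0,\mathbf 0)$ and some option of reach $\infty$. A \emph{solution} $\sigma$ consists of centers $S\subseteq X$ and, for each $v$, an option with reach at least $d(v,S)$. We write $|\sigma|=|S|$, and $c(\sigma)$ for the sum of the chosen cost vectors. Given $k\ge1$ and $B\in\mathbb{Z}_{\ge0}^\omega$, the instance is \emph{feasible} if some solution has $|\sigma|\le k$ and $c(\sigma)\le B$.
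\end{definition}

Fair clustering with outliers is a case with $\omega=2$. Scale the costs to integers. For every $u$ with $d(v,u)\le\alpha r(v)$, give $v$ the option of reach $d(v,u)$ and cost vector $(d(v,u)^p,0)$. Give it also the outlier option, of reach $\infty$ and cost vector $(0,1)$. The budgets are $B=(B_1,m)$, where $B_1$ is a guess for $\OPT$.

\section{LP Formulation}\label{sec:lp}
The LP of \cite{mdd} has assignment variables $x_{vu}$, opening variables $y_u$ and outlier variables $z_v$. Its analysed rounding discards every $v$ with $z_v>0$. The following example, similar to the integrality gap examples in \cite{kls}, shows that this can discard $n/5$ points when $m=1$.

Let $k=2$ and $a\ge2$. On a line, put $2a$ points at $0$, $2a$ points at $1$, and a set $A$ of $a$ points at $4$. Opening these locations to the extents $1$, $1/a$ and $1-1/a$, with $z_v=1/a$ on $A$, is feasible and costs $2a-2$. In any LP solution, let $t=\max(0,1-y(A))$. The points outside $A$ pay at least $2a(1-t)-z(X\setminus A)$ in total. Each $v\in A$ pays at least $3\max(0,t-z_v)\ge2(t-z_v)$, with equality only if $z_v=t$. The sum is at least $2a-z(X\setminus A)-2z(A)\ge2a-2$. Hence every optimal solution has $z_v=1/a$ on all of $A$.

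We use a different LP, with one variable $x_\sigma$ for each solution $\sigma$ of the budgeted problem, whatever its number of centers. Fix a rational $\varepsilon\in(0,1]$, and put $\delta=\varepsilon/16$ and $K=(1+4\delta)k$. We seek $x\ge0$ with
\begin{align}
&\textstyle\sum_\sigma x_\sigma=1,\tag{LP1}\\
&\textstyle\sum_\sigma x_\sigma|\sigma|\le K,\tag{LP2}\\
&\textstyle\sum_\sigma x_\sigma c(\sigma)\le B.\tag{LP3}
\end{align}
By (LP1), $x$ is a distribution over solutions. Constraints (LP2) and (LP3) bound the number of centers and the costs on average. Fairness needs no constraint, because it is built into the options.

\section{Proposed Algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} solves the LP and then merges the solutions in its support until one remains. Both steps rest on the following way of cutting an instance into independent parts.

\begin{definition}[Guarded division]
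Let $P\subseteq X$. A set $G\subseteq X$ \emph{guards} $Y\subseteq X$ if $d(v,G)\le d(v,u)$ for all $v\in X$ and $u\in P$ such that exactly one of $v,u$ lies in $Y$. An \emph{$\eta$-division} for $P$ is a partition of $X$ into $q\le2n$ possibly empty parts $X_i$, with sets $G_i$ guarding them, such that
\[
|(P\cap X_i)\cup G_i|\le s(\eta)\ \text{ for all } i,\qquad \textstyle\sum_i|G_i|\le\eta|P|.
\]
\end{definition}
The function $s(\eta)=O(\eta^{-D})$ is fixed in Lemma~\ref{lem:division}.

\begin{algorithm}[ht]
\caption{\emph{BudgetCluster}}\label{alg:main}
\textbf{Input}: $X$, the options, $k$, $B$, $\varepsilon$\qquad\textbf{Output}: a solution, or ``infeasible''
\begin{algorithmic}[1]
\STATE Solve (LP1)--(LP3) by the ellipsoid method with \emph{LocalSearch}, or report ``infeasible'' (Lemma~\ref{lem:lp}).
\STATE Let $N$ be the size of the support. Let $W$ bound $n$ and all entries of $c(\sigma)$ on the support. Take the least $h$ with $2^h>NW$.
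\STATE Round each $x_\sigma$ down to a multiple of $2^{-h}$, and give the missing weight to one solution of the support.\label{line:dyadic}
\STATE Expand the weights in binary. This gives a list of solutions, with repetitions, whose weights are powers of two that sum to $1$.
\FOR{$j=h,h-1,\dots,1$}
\STATE Pair up the members of weight $2^{-j}$. Call \emph{Merge} once on all these pairs, with $\eta=\delta/j^2$. Replace each pair by its merged solution, with weight $2^{1-j}$.
\ENDFOR
\STATE \textbf{return} the remaining solution
\end{algorithmic}
\end{algorithm}

\emph{LocalSearch} receives a price $\lambda_0\ge0$ for centers and prices $\lambda\in\mathbb{Q}^\omega_{\ge0}$ for the budgets. Let $f_v(t)$ be the least value of $\lambda\cdot c$ over the options of $v$ with reach at least $t$. This function is finite and nondecreasing on $[0,\infty]$, and $f_v(0)=0$. Define
\[
f(S)=\sum_{v\in X}f_v(d(v,S)),\qquad \mu=\frac{\lambda_0}{1-\delta},\qquad \Phi(S)=\mu|S|+f(S).
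\]

\begin{algorithm}[ht]
\caption{\emph{LocalSearch}}
\textbf{Input}: prices $\lambda_0,\lambda$\qquad\textbf{Output}: a solution
\begin{algorithmic}[1]
\STATE $L\gets X$
\WHILE{removing at most $s(\delta)$ centers and adding at most $s(\delta)$ centers can lower $\Phi(L)$ by more than $\delta\mu/(2n)$}
\STATE Make such a change.
\ENDWHILE
\STATE \textbf{return} $L$, and for each $v$ an option attaining $f_v(d(v,L))$
\end{algorithmic}
\end{algorithm}

\emph{Merge} replaces each pair of solutions by one solution. It opens the guards, after which every part can follow either member of the pair. All pairs share one linear system, so only $\omega+1$ parts in total are left undecided.

\begin{algorithm}[ht]
\caption{\emph{Merge}}
\textbf{Input}: pairs $(\sigma_a,\sigma'_a)$ with centers $(S_a,S'_a)$, and $\eta$\qquad\textbf{Output}: solutions $\tau_a$
\begin{algorithmic}[1]
\STATE For each $a$, compute an $\eta$-division $(X_{ai},G_{ai})_i$ for $S_a\cup S'_a$. Open its guards in $\tau_a$.
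\STATE Let $w_{ai}\in\mathbb{Z}^{1+\omega}$ consist of $|S_a\cap X_{ai}|$ and the total cost vector of $X_{ai}$ in $\sigma_a$. Define $w'_{ai}$ in the same way from $\sigma'_a$.
\STATE Find a vertex $\theta$ of $\{\theta:\ 0\le\theta_{ai}\le1,\ \sum_{a,i}(\theta_{ai}-\frac12)(w'_{ai}-w_{ai})=0\}$.\label{line:vertex}
\STATE If $\theta_{ai}<1$, open $S_a\cap X_{ai}$ in $\tau_a$. If $\theta_{ai}>0$, open $S'_a\cap X_{ai}$ in $\tau_a$.\label{line:open}
\STATE For $v\in X_{ai}$, give weight $\phi_{av}=\theta_{ai}$ to its option in $\sigma'_a$ and weight $1-\phi_{av}$ to its option in $\sigma_a$.\label{line:weights}
\STATE Keeping fixed the integral $\phi_{av}$ and the total weighted cost vector, move $\phi$ to a vertex subject to $0\le\phi_{av}\le1$.\label{line:phi}
\STATE If $\phi_{av}$ is integral, $v$ takes its option of weight $1$ in $\tau_a$. Otherwise open $v$ in $\tau_a$ and give it the free option.\label{line:free}
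\end{algorithmic}
\end{algorithm}

\section{Approximation Guarantees}\label{sec:guar}
Running times below omit a factor polynomial in the input length.

\begin{theorem}\label{thm:main}
Given a low-dimensional instance that has an $(\alpha,k,m)$-fair clustering, one can deterministically compute, in time $n^{O(\varepsilon^{-D-1})}$, an $\alpha$-fair pair $(S,Z)$ of cost at most $\OPT$ with either one of the following guarantees:
\begin{enumerate}
\item[(i)] $|S|\le(1+\varepsilon)k$ and $|Z|\le m$;
\item[(ii)] $|S|\le k$ and $|Z|\le m+\varepsilon n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:budget}
On a low-dimensional instance of budgeted clustering, Algorithm~\ref{alg:main} runs in time $n^{O(\varepsilon^{-D})}$. It either correctly reports that the instance is infeasible, or returns a solution $\sigma$ with
\[
c(\sigma)\le B\qquad\text{and}\qquad|\sigma|\le(1+\varepsilon)k+O(\omega\,\varepsilon^{-D}).
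\]
\end{theorem}

Lemmas~\ref{lem:cone}--\ref{lem:division} construct guarded divisions, and Lemmas~\ref{lem:local}--\ref{lem:merge} analyse the algorithm. The first lemma is a greedy form of the cone argument of \cite{yao}.

\begin{lemma}\label{lem:cone}
For $X\subset\mathbb{Q}^D$ and $g\in\mathbb{Q}^D$, one can find in polynomial time a set $Y(g)\subseteq X$ of at most $3^D$ points such that $d(v,Y(g))\le\|v-g\|$ for all $v\in X$.
\end{lemma}
\begin{proof}
If $g\in X$, take $\{g\}$. Otherwise scan $X$ by nondecreasing distance from $g$, and select $v$ unless an earlier selected point is within $\|v-g\|$ of it. This gives the distance bound. If $u$ is selected before $v$, then $\|v-u\|>\|v-g\|\ge\|u-g\|$, so the angle $ugv$ exceeds $60^\circ$. The unit vectors from $g$ towards the selected points are therefore more than $1$ apart. The balls of radius $1/2$ around these vectors are disjoint and lie in a ball of radius $3/2$, so there are at most $3^D$ of them.\qed
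\end{proof}

Put $b=1-1/D$. The Euclidean part of the next lemma combines the construction of \cite{bh} with Lemma~\ref{lem:cone}. The graph part is the contraction argument of \cite{ckm}.

\begin{lemma}\label{lem:split}
There are constants $\gamma\in(0,\frac12]$, $C_1$ and $N^*$ with the following property. For every set $T\subseteq X$ of $N\ge N^*$ locations, one can find in polynomial time a partition $X=U_1\cup U_2$ and a set $H\subseteq X$ such that
\begin{enumerate}
\item[(a)] $|T\cap U_1|\ge\gamma N$, $|T\cap U_2|\ge\gamma N$ and $|H|\le C_1N^b$;
\item[(b)] $d(v,H)\le d(v,u)$ whenever $v\in X$ and $u\in T$ lie on different sides.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Euclidean case.} Let $\gamma=1/(2\cdot5^D)$ and $N^*>1/\gamma$. Choose $z\in T$ and $R$, with $R$ as small as possible, so that the cube $\{x:\|x-z\|_\infty\le R\}$ contains at least $\gamma N$ points of $T$. Then $R>0$. The cube $\{x:\|x-z\|_\infty\le2R\}$ is a union of $5^D$ cubes of side $4R/5$. By the minimality of $R$, each contains fewer than $\gamma N$ points of $T$. So their union contains fewer than $N/2$.

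Let $M=\lceil N^{1/D}\rceil$, $w=R/(2M)$ and $R_j=R+(2j-1)w$ for $1\le j\le M$. The shells $\{x:R_j-w<\|x-z\|_\infty<R_j+w\}$ are disjoint. Fix one that contains at most $N/M\le N^b$ points of $T$. Let $U_1$ consist of the points of $X$ with $\|x-z\|_\infty\le R_j$, and let $U_2$ be the rest. Since $R<R_j<2R$, each side contains at least $\gamma N$ points of $T$.

The facets of the surface $\Sigma=\{x:\|x-z\|_\infty=R_j\}$ have side at most $8Mw$. Hence $\Sigma$ contains a grid of $O(M^{D-1})=O(N^b)$ rational points such that every point of $\Sigma$ is within Euclidean distance $w$ of the grid. Let $H$ consist of the points of $T$ in the shell and the sets $Y(g)$ for all grid points $g$. This proves (a).

For (b), there is nothing to show if $u$ is in the shell. Otherwise the segment $vu$ meets $\Sigma$ in a point $y$ with $\|y-u\|\ge w$. For a grid point $g$ within $w$ of $y$,
\[
d(v,H)\le\|v-g\|\le\|v-y\|+w\le\|v-y\|+\|y-u\|=\|v-u\|.
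\]

\emph{Graph case.} Assign every vertex to its nearest point of $T$, breaking ties by a fixed order. The resulting cells are connected, so contracting them gives a graph on $T$ that excludes the same minor. By the separator theorem of \cite{ast}, we can partition $T$ in polynomial time into $H,T_1,T_2$, with $|H|=O(\sqrt N)$, $|T_1|,|T_2|\le2N/3$, and no edge between $T_1$ and $T_2$. Let $U_2$ consist of the data points in the cells of $T_2$, and let $U_1$ be the rest. Then (a) holds with $\gamma=1/4$ for large $N$. If $v$ and $u\in T$ lie on different sides, a shortest path between them contains a vertex $y$ in the cell of some $g\in H$. Then $d(v,g)\le d(v,y)+d(y,g)\le d(v,y)+d(y,u)=d(v,u)$.\qed
\end{proof}

\begin{lemma}\label{lem:division}
There is a function $s(\eta)=O(\eta^{-D})$ such that an $\eta$-division exists for every $P\subseteq X$ and $\eta\in(0,1]$. It can be computed in polynomial time, with an exponent that does not depend on $\eta$.
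\end{lemma}
\begin{proof}
We recurse as in Frederickson's divisions \cite{fred}. Put $\zeta=\gamma^b+(1-\gamma)^b-1>0$ and $C_2=2C_1/\zeta$. Choose an integer $s=s(\eta)=O(\eta^{-D})$ with
\[
s\ge N^*,\qquad C_1s^{-1/D}\le\gamma/2,\qquad \xi:=(\gamma s)^{-1/D}\le\eta/(2C_2).
\]
A node of the recursion is a pair $(Y,G)$ in which $G$ guards $Y$. The root is $(X,\emptyset)$. The \emph{size} of the node is $N=|T|$, where $T=(P\cap Y)\cup G$. If $N\le s$, the node is a leaf and becomes a part of the division. Otherwise apply Lemma~\ref{lem:split} to $T$, and create the children $(Y\cap U_j,\,(G\cap U_j)\cup H)$ for $j=1,2$.

\emph{The children are guarded.} Let $v\in X$ and $u\in P$, with exactly one of them in $Y\cap U_j$. There are three cases.
\begin{itemize}
\item If $v\notin U_j$, then $u\in T\cap U_j$, and so $d(v,H)\le d(v,u)$.
\item If $v\in U_j$ and both points lie in $Y$, then $u\in T\setminus U_j$. Again $d(v,H)\le d(v,u)$.
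\item If $v\in U_j$ and exactly one of the points lies in $Y$, then $d(v,g)\le d(v,u)$ for some $g\in G$. Either $g\in G\cap U_j$, or $g\in T\setminus U_j$ and $d(v,H)\le d(v,g)$.
\end{itemize}

\emph{Counting the guards.} The size $N_j$ of a child lies between $|T\cap U_j|$ and $|T\cap U_j|+C_1N^b$. Hence $\gamma N\le N_j\le(1-\gamma/2)N$, and the recursion ends. Moreover, using the concavity of $t^b$ for the second inequality,
\[
N_1+N_2\le N+2C_1N^b,\qquad N_1^b+N_2^b\ge(1+\zeta)N^b .
\]
We claim that in the subtree of a node of size $N\ge\gamma s$, the sets $H$ have total size at most $C_2(\xi N-N^b)$. At a leaf this bound is nonnegative, as required. At an inner node both children have size at least $\gamma s$. By induction the total is at most
\[
C_1N^b+C_2\bigl(\xi N+2\xi C_1N^b-(1+\zeta)N^b\bigr)\le C_2(\xi N-N^b),
\]
since $C_1+2\xi C_1C_2\le2C_1=\zeta C_2$. A split increases the sum of $|G|$ over the current nodes by at most $2|H|$. So either the root is a leaf and there are no guards, or $\sum_i|G_i|\le2C_2\xi|P|\le\eta|P|$. In the second case the leaves have positive sizes that sum to at most $2|P|$. There are thus at most $2n$ leaves and fewer than $2n$ splits.\qed
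\end{proof}

\begin{lemma}\label{lem:local}
\emph{LocalSearch} runs in time $n^{O(s(\delta))}$. If the instance is feasible, its output $\sigma$ satisfies $\lambda_0|\sigma|+\lambda\cdot c(\sigma)\le\lambda_0K+\lambda\cdot B$.
\end{lemma}
\begin{proof}
Initially $\Phi(L)\le\mu n$, and $\Phi$ is nonnegative. So there are at most $2n^2/\delta$ changes, each found by enumeration.

Let $L$ be the final set. Let $O$ be the centers of a solution witnessing feasibility, so that $|O|\le k$ and $f(O)\le\lambda\cdot B$. Take a $\delta$-division for $L\cup O$ and put
\[
L_i=(L\setminus X_i)\cup(O\cap X_i)\cup G_i .
\]
For $v\in X_i$ we have $d(v,L_i)\le d(v,O)$, because the nearest point of $O$ either lies in $X_i$ or is no closer than a guard. In the same way, $d(v,L_i)\le d(v,L)$ for $v\notin X_i$. Hence
\[
f(L_i)-f(L)\le\sum_{v\in X_i}\bigl(f_v(d(v,O))-f_v(d(v,L))\bigr).
\]
Also $|L_i|-|L|\le|O\cap X_i|-|L\cap X_i|+|G_i|$. Each $L_i$ arises from $L$ by one allowed change, so $\Phi(L_i)-\Phi(L)\ge-\delta\mu/(2n)$. Summing over the at most $2n$ parts gives
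\[
-\delta\mu\le f(O)-f(L)+\mu\bigl(|O|-|L|+\delta|O|+\delta|L|\bigr).
\]
Since $k\ge1$, it follows that $(1-\delta)\mu|L|+f(L)\le(1+2\delta)\mu k+\lambda\cdot B$. Finally, $(1-\delta)\mu=\lambda_0$ and $(1+2\delta)/(1-\delta)\le1+4\delta$.\qed
\end{proof}

The next lemma is a standard use of the ellipsoid method, as in \cite{cv}.

\begin{lemma}\label{lem:lp}
With polynomially many calls to \emph{LocalSearch}, one can either conclude that the instance is infeasible, or find a solution of (LP1)--(LP3) with polynomial support.
\end{lemma}
\begin{proof}
Let $e(\sigma)=(|\sigma|-K,\ c(\sigma)-B)$, and consider
\[
Q=\{y\in\R^{1+\omega}:\ y\ge0,\ y\cdot e(\sigma)\ge1\text{ for all solutions }\sigma\}.
\]
For a polyhedron whose inequalities have polynomial encoding length, emptiness can be decided with polynomially many calls to a separation routine \cite{gls}. A query with a negative coordinate is separated trivially. Given $y=(\lambda_0,\lambda)\ge0$, we call \emph{LocalSearch}. If its output has $y\cdot e(\sigma)>0$, the instance is infeasible by Lemma~\ref{lem:local}, and we stop. Otherwise $\sigma$ gives a violated inequality.

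If we never stop, the method declares $Q$ empty after seeing a polynomial set $\mathcal S$ of solutions. The same run is valid for the polyhedron that has only the inequalities of $\mathcal S$ and $y\ge0$, so that polyhedron is empty too. By Farkas' lemma, some convex combination of the vectors $e(\sigma)$, $\sigma\in\mathcal S$, is nonpositive. We find it by solving the LP restricted to $\mathcal S$.\qed
\end{proof}

\begin{lemma}\label{lem:merge}
\emph{Merge} runs in polynomial time and returns solutions $\tau_a$ with
\begin{align*}
\textstyle\sum_ac(\tau_a)&\le\textstyle\frac12\sum_a\bigl(c(\sigma_a)+c(\sigma'_a)\bigr),\\
\textstyle\sum_a|\tau_a|&\le\textstyle(\frac12+\eta)\sum_a\bigl(|\sigma_a|+|\sigma'_a|\bigr)+3\omega\,s(\eta).
\end{align*}
\end{lemma}
\begin{proof}
The polytope in line~\ref{line:vertex} contains the all-$\frac12$ vector and has $\omega+1$ equations. So a vertex can be found in polynomial time, and it has at most $\omega+1$ fractional coordinates. Similarly, at most $\omega$ of the $\phi_{av}$ are fractional after line~\ref{line:phi}.

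\emph{Validity.} Suppose $v\in X_{ai}$ takes its option from $\sigma_a$. Then $\theta_{ai}<1$, so $S_a\cap X_{ai}$ and $G_{ai}$ are open in $\tau_a$. Since $G_{ai}$ guards $X_{ai}$, the distance from $v$ to these centers is at most $d(v,S_a)$. The option is therefore available. The case of $\sigma'_a$ is symmetric.

\emph{Cost.} By the equations on $\theta$, the weighted cost in line~\ref{line:weights} is $\frac12\sum_a(c(\sigma_a)+c(\sigma'_a))$. Line~\ref{line:phi} preserves it, and line~\ref{line:free} replaces some nonnegative terms by zero.

\emph{Centers.} Let $V=\sum_a(|\sigma_a|+|\sigma'_a|)$. There are at most $\eta V$ guards. The numbers $(1-\theta_{ai})|S_a\cap X_{ai}|+\theta_{ai}|S'_a\cap X_{ai}|$ sum to $V/2$. Line~\ref{line:open} opens exactly this number of centers in a part with integral $\theta_{ai}$, and at most $s(\eta)$ in any other part. Line~\ref{line:free} opens at most $\omega$ more. The total is at most $(\frac12+\eta)V+(\omega+1)s(\eta)+\omega$.\qed
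\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:budget}.}
By Lemma~\ref{lem:lp}, we may assume that the LP has been solved. Line~\ref{line:dyadic} of Algorithm~\ref{alg:main} moves weight at most $N2^{-h}<1/W$. Afterwards the average number of centers is below $K+1$, and each coordinate $\ell$ of the average cost is strictly below $B_\ell+1$. The list has at most $N(h+1)$ members, and $h$ is polynomial. Together with Lemmas~\ref{lem:local}--\ref{lem:merge}, this gives the running time.

At the start of round $j$, all weights are powers of two, are at least $2^{-j}$, and sum to $1$. So the number of members of weight $2^{-j}$ is even, and after the last round a single solution $\sigma$ remains. By Lemma~\ref{lem:merge}, no round increases the average cost. Since $c(\sigma)$ and $B$ are integral, $c(\sigma)\le B$.

By the same lemma, round $j$ changes the average number of centers from $A$ to at most $(1+2\delta/j^2)A+6\omega\,2^{-j}s(\delta/j^2)$. We have $\prod_j(1+2\delta/j^2)\le e^{4\delta}$ and $\sum_j2^{-j}j^{2D}=O(1)$. Therefore
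\[
|\sigma|\le e^{4\delta}\Bigl(K+1+6\omega\sum_{j\ge1}2^{-j}s(\delta/j^2)\Bigr)\le e^{8\delta}k+O(\omega\,\delta^{-D}).
\]
The theorem follows from $e^{8\delta}=e^{\varepsilon/2}\le1+\varepsilon$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Apply Theorem~\ref{thm:budget} with $\varepsilon/2$ to the encoding of Section~\ref{sec:prelim}. The algorithm returns a solution for every integer $B_1\ge\OPT$. By binary search we find a value $B_1$ at which it returns a solution, such that either $B_1=0$ or it reports infeasibility at $B_1-1$. Then $B_1\le\OPT$. Let $Z$ consist of the points that take the outlier option and are not centers. The pair $(S,Z)$ is $\alpha$-fair, costs at most $\OPT$, and has $|Z|\le m$.

The number of centers is at most $(1+\varepsilon/2)k+C_3\varepsilon^{-D}$ for a constant $C_3$. This proves (i) when $k\ge2C_3\varepsilon^{-D-1}$. For smaller $k$ we solve the problem exactly. We try every set $S$ of at most $k$ centers, and keep the $n-m$ cheapest points with $d(v,S)\le\alpha r(v)$ if there are that many.

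For (ii), suppose that (i) gives $k'>k$ centers. Assign the inliers to their nearest centers, and discard the $k'-k$ smallest clusters together with their centers. They contain at most $(k'-k)n/k'\le\varepsilon n$ points. Every remaining inlier keeps its center, so fairness is preserved and the cost does not increase.\qed

\subsection{Comment on other constraints}
A single outlier budget may be spent entirely on one minority. With Theorem~\ref{thm:budget}, each of $g$ possibly overlapping groups can have its own outlier budget and its own cost budget. If $k$ centers can meet these $2g$ budgets and the fair radii, then we meet them all exactly with $(1+\varepsilon)k+O(g\varepsilon^{-D})$ centers.

The term linear in $\omega$ is necessary. Given a cubic graph, place one point per vertex on a line and create one unit budget per edge. Besides the free option, give each point an option of reach $\infty$ that costs $1$ on its three edges. A set of centers can meet the budgets exactly when it is a vertex cover, and feasibility implies $\omega\le3k$. Vertex cover in cubic graphs is APX-hard \cite{ak}. So for small $\varepsilon$, a guarantee of $(1+\varepsilon)k+\varepsilon\omega$ centers would imply P${}={}$NP.

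It also matters that every data point may be a center. If centers are restricted to a separate candidate set, the problem with given radii includes hitting unit balls in $\R^3$, which is APX-hard \cite{cg}.

\section{Lower Bounds}\label{sec:lower}
Both lower bounds use the fair radii of Definition~1 and hold regardless of cost. Call a point \emph{unserved} by $S$ if $d(v,S)>r(v)$. Call an instance \emph{perfect} if some $k$ centers leave no point unserved.

\begin{theorem}\label{thm:plane}
Fix $\beta>0$. For $X\subset\mathbb{Z}^2$, it is NP-hard to distinguish perfect instances from those in which every $S\subseteq X$ satisfies
\[
|S|+|\{v:d(v,S)\ge\sqrt2\,r(v)\}|\ge k+n^{1-\beta}.
\]
\end{theorem}
\begin{proof}
Dominating set is NP-complete in cubic planar graphs \cite{kyk}, and subdividing an edge three times raises the domination number by exactly one. We pass to grid graphs as in \cite{ccj}. Take a planar orthogonal grid drawing of polynomial size \cite{valiant} and scale it by $20$. Along a straight stretch of each edge, insert up to two separated square detours of side $2$. Each adds $4$ to the length, so we can make every edge length equal to $1$ modulo $3$.

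Let $Y$ be the set of the $N$ lattice points on the drawing. Its unit-distance graph is a subdivision of the original graph and has minimum degree $2$. It is NP-hard to decide whether this graph has a dominating set of size $\kappa$. Here $\kappa\le N_0+(N-N_0)/3<N/2$, where $N_0<N/4$ is the number of original vertices.

Add $N$ well-separated unit squares, each of which needs two dominating vertices. This gives $5N$ points and the target $\kappa'=\kappa+2N$. Let $X$ consist of $M=(5N)^{\lceil1/\beta\rceil}$ well-separated copies of this set, and let $k=M\kappa'$. Then $2<n/k\le5/2$, so $r(v)=1$ for all $v$. Also $M\ge n^{1-\beta}$.

If the dominating set exists, the instance is perfect. Suppose it does not. In each copy, the centers together with the undominated points form a dominating set, so they number at least $\kappa'+1$. An undominated point is at distance at least $\sqrt2$ from $S$. Summing over the copies proves the claim.\qed
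\end{proof}

In any metric, $Ck$ uniformly random centers leave at most $(1-1/k)^{Ck}n\le e^{-C}n$ points unserved in expectation. The next theorem shows that this cannot be improved, even on perfect instances.

\begin{theorem}\label{thm:doubling}
Fix $C\ge1$ and $\beta>0$. It is NP-hard to distinguish perfect instances from those in which every set of at most $Ck$ centers leaves at least $(e^{-C}-\beta)n$ points unserved. This holds for Euclidean instances of unbounded dimension. It also holds for metrics that embed in the line with distortion $1+\beta$, and hence in bounded doubling dimension.
\end{theorem}
\begin{proof}
We use the following form of Feige's theorem \cite{feige}, due to Feige, Lov\'asz and Tetali \cite{flt}. Consider a family $\mathcal F$ of $f\kappa$ subsets of a set $E$, in which every element lies in exactly $f$ sets. For all constants $c_0,\eta>0$, it is NP-hard to distinguish the following cases:
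\begin{itemize}
\item some $\kappa$ sets cover $E$;
\item for every $t\le c_0\kappa$, any $t$ sets leave at least a $(1-1/\kappa)^t-\eta$ fraction of $E$ uncovered.
\end{itemize}
We take $\eta$ small and $c_0=\ln(1/\eta)$, so that the second statement holds trivially for larger $t$ as well. We may assume that $\kappa$ and $|E|$ exceed any given constant, since otherwise exhaustive search applies.

Let $\Lambda$ be a large constant, $X=\{1,\dots,\Lambda\}\times\mathcal F\times E$ and $k=\Lambda\kappa$. Then $n/k=f|E|$. The first coordinate of a point is its \emph{layer}. For $\ell\ge2$, the point $(\ell,A,e)$ \emph{likes} the $f|E|$ points $(\ell-1,A',e')$ with $e\in A'$. Number the points $x_1,\dots,x_n$ layer by layer. For a large integer constant $W$ and $i<j$, put
\[
d(x_i,x_j)=\begin{cases}W^j-1&\text{if $x_j$ likes $x_i$,}\\ W^j&\text{otherwise.}\end{cases}
\]
In every triangle the two longest sides differ by at most $1$, so $d$ is a metric. The map $x_j\mapsto W^j$ has distortion at most $W/(W-1)\le1+\beta$. The fair ball of a point in layer $\ell\ge2$ consists of the point itself and the points it likes. The fair ball of every point in layer $1$ contains $x_1$.

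In the first case, open $x_1$. In each layer $\ell<\Lambda$, also open one point $(\ell,A,\cdot)$ for each set $A$ of the cover. These at most $k$ centers serve every point.

In the second case, take at most $Ck$ centers, of which $t_\ell$ lie in layer $\ell$. Then layer $\ell+1$ has at least $\frac n\Lambda\bigl((1-1/\kappa)^{t_\ell}-\eta\bigr)-t_{\ell+1}$ unserved points. By convexity, the unserved fraction of $X$ is at least
\[
\frac{\Lambda-1}{\Lambda}\Bigl((1-1/\kappa)^{C\kappa\Lambda/(\Lambda-1)}-\eta\Bigr)-\frac{C}{f|E|}.
\]
This exceeds $e^{-C}-\beta$ when $\eta$ is small and $\Lambda$, $\kappa$ and $|E|$ are large.

Fair balls depend only on the order of the distances, so it remains to realise this order in Euclidean space. Rank the distinct positive distances $1,\dots,R$ in increasing order. For each pair of rank $t$, create $R-t$ coordinates that equal $1$ on this pair and $0$ elsewhere. Add private coordinates until all points have the same number $w>R$ of ones. A pair of rank $t$ now has squared distance $2(w-R+t)$, which is increasing in $t$.\qed
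\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
In fixed dimension and in minor-free graphs, individually fair clustering with outliers can be solved with no loss in fairness or cost, at the price of $\varepsilon k$ centers or $\varepsilon n$ outliers. Some such slack is necessary, and so is a restriction on the metric. The running time is polynomial but not practical, and we report no experiments. It would be useful to know how the local search behaves on real data with very small exchanges. The near-line metrics of Theorem~\ref{thm:doubling} have exponential aspect ratio, which leaves open whether Theorem~\ref{thm:main} extends to doubling metrics of polynomial aspect ratio.

\begin{thebibliography}{99}
\bibitem{ak} Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theor. Comput. Sci. (2000)
\bibitem{ast} Alon, N., Seymour, P., Thomas, R.: A separator theorem for graphs with an excluded minor and its applications. In: STOC (1990)
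\bibitem{backurs} Backurs, A., Har-Peled, S.: Submodular clustering in low dimensions. arXiv:2004.05494 (2020)
\bibitem{bv} Bandyapadhyay, S., Varadarajan, K.: On variants of $k$-means clustering. In: SoCG (2016)
\bibitem{bh} Bhattiprolu, V.V.S.P., Har-Peled, S.: Separating a Voronoi diagram via local search. In: SoCG (2016)
\bibitem{cv} Carr, R., Vempala, S.: Randomized metarounding. Random Struct. Algorithms (2002)
\bibitem{cg} Chan, T.M., Grant, E.: Exact algorithms and APX-hardness results for geometric packing and covering problems. Comput. Geom. (2014)
\bibitem{charikar} Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: SODA (2001)
\bibitem{ccj} Clark, B.N., Colbourn, C.J., Johnson, D.S.: Unit disk graphs. Discrete Math. (1990)
\bibitem{cfs} Cohen-Addad, V., Feldmann, A.E., Saulpic, D.: Near-linear time approximation schemes for clustering in doubling metrics. J. ACM (2021)
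\bibitem{ckm} Cohen-Addad, V., Klein, P.N., Mathieu, C.: Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. SIAM J. Comput. (2019)
\bibitem{dkm} Dabas, R., Khuller, S., Maiti, M.: Individually fair facility location. arXiv:2611.16138 (2026)
\bibitem{feige} Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM (1998)
\bibitem{flt} Feige, U., Lov\'asz, L., Tetali, P.: Approximating min sum set cover. Algorithmica (2004)
\bibitem{fred} Frederickson, G.N.: Fast algorithms for shortest paths in planar graphs, with applications. SIAM J. Comput. (1987)
\bibitem{fkrs} Friggstad, Z., Khodamoradi, K., Rezapour, M., Salavatipour, M.R.: Approximation schemes for clustering with outliers. ACM Trans. Algorithms (2019)
\bibitem{grsz} Grandoni, F., Ravi, R., Singh, M., Zenklusen, R.: New approaches to multi-objective optimization. Math. Program. (2014)
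\bibitem{gls} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization, Chapter 6. Springer (1988)
\bibitem{han} Han, L., Xu, D., Xu, Y., Yang, P.: Approximation algorithms for the individually fair $k$-center with outliers. J. Global Optim. (2022)
\bibitem{jkl} Jung, C., Kannan, S., Lutz, N.: Service in your neighborhood: Fairness in center location. In: FORC (2020)
\bibitem{kyk} Kikuno, T., Yoshida, N., Kakuda, Y.: The NP-completeness of the dominating set problem in cubic planar graphs. Trans. IECE Japan (1980)
\bibitem{kls} Krishnaswamy, R., Li, S., Sandeep, S.: Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In: STOC (2018)
\bibitem{lsv} Lov\'asz, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. European J. Combin. (1986)
\bibitem{mv} Mahabadi, S., Vakilian, A.: Individual fairness for $k$-clustering. In: ICML (2020)
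\bibitem{mdd} Maity, B., Das, S., Dasgupta, A.: Linear programming based approximation to individually fair $k$-clustering with outliers. arXiv:2412.10923 (2024)
\bibitem{mdd2} Maity, B., Das, S., Dasgupta, A.: Local search-based individually fair clustering with outliers. arXiv:2510.06130 (2025)
\bibitem{mr} Mustafa, N.H., Ray, S.: Improved results on geometric hitting set problems. Discrete Comput. Geom. (2010)
\bibitem{nc} Negahbani, M., Chakrabarty, D.: Better algorithms for individually fair $k$-clustering. In: NeurIPS (2021)
\bibitem{vy} Vakilian, A., Yal\c{c}{\i}ner, M.: Improved approximation algorithms for individually fair clustering. In: AISTATS (2022)
\bibitem{valiant} Valiant, L.G.: Universality considerations in VLSI circuits. IEEE Trans. Comput. (1981)
\bibitem{yao} Yao, A.C.: On constructing minimum spanning trees in $k$-dimensional spaces and related problems. SIAM J. Comput. (1982)
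\end{thebibliography}
\end{document}
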